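# Morse index bounds for Fritz John multipliers at local Pareto minima and the dimensions 1, 2, 4, 8

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weak local Pareto minima of multiobjective problems with finitely many inequality constraints in Banach spaces, without constraint qualifications. Let the data be twice differentiable, and let $d\ge1$ be the dimension of the set of normalized Fritz John multipliers. We prove that, unless $d-1\in\{0,1,2,4,8\}$, some multiplier has a Lagrangian Hessian of Morse index at most $d-2$ on the common kernel of the active gradients. In the five exceptional cases the best bound is $d-1$, and it is attained at strict Pareto minima of order two. This determines the best bound for all $d\le12$ and for $d=14,18$. For general $d$ the best bound is at least $8d/9-2$. The upper bounds extend to locally Lipschitz data, with the Hessians replaced by quadratic majorants of the Páles–Zeidan second-order directional derivatives.

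*Key words and phrases:* Second-order Fritz John conditions; Strict local Pareto minima; Morse index; Páles–Zeidan second-order directional derivatives; Stiefel–Whitney classes

*2020 Mathematics Subject Classification:* 90C46; 90C29; 15A63; 55R40

## 1. Introduction

Second-order necessary conditions that hold without constraint qualifications have a common form. For each critical direction, there is a multiplier whose Lagrangian has a nonnegative second derivative in that direction. Such conditions go back to Levitin, Milyutin and Osmolovskii [15], Ioffe [11] and Ben-Tal [7]. Páles and Zeidan [19] treated Lipschitz data, and Luu and Tung [16] gave conditions of this type for strict local Pareto minima of order two. The multiplier varies with the direction, and this is unavoidable even for smooth problems with quadratic growth (see Anitescu [4] and Arutyunov [5]). It is therefore natural to ask how many directions one multiplier can serve.

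Let $d$ be the dimension of the set of normalized multipliers, and let $V$ be the common kernel of the active gradients. For $d\le1$, Yuan's lemma [20] gives one multiplier that serves all of $V$ (see also Baccari and Trad [6]). In general, the index theorems of Milyutin [18], Agrachev and Gamkrelidze [2] and Arutyunov [5] give one multiplier that serves a subspace of finite codimension. Their bound on this codimension is expressed through the corank of the active gradients, and it equals $d$ when a strictly positive multiplier exists. Agrachev [1] and Agrachev and Lerario [3] related such indices to the topology of systems of quadratic inequalities. Their method quickly gives the bound $d-1$, for which we claim no novelty.

In this paper we determine exactly when the bound $d-1$ is optimal for problems with inequality constraints. This happens if and only if
$$d\in\mathcal E:=\{1,2,3,5,9\},$$
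that is, if and only if $d-1$ is zero or the dimension of a real division algebra. For every other $d\ge1$, one multiplier serves a subspace of codimension at most $d-2$ in $V$. Together with explicit examples, this gives the following values of the best bound $\kappa(d)$.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 14 | 18 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\kappa(d)$ | 0 | 1 | 2 | 2 | 4 | 4 | 5 | 6 | 8 | 8 | 9 | 10 | 12 | 16 |

For the remaining $d$ we prove only $8d/9-2\le\kappa(d)\le d-2$.

To our knowledge the classification is new. It implies the theorem of Bott, Milnor and Kervaire [8, 14] on the dimensions of real division algebras, so its proof needs an input of comparable depth. We use Milnor's theorem on vector bundles over spheres. The difficulty is that the index of the Hessian varies with the multiplier. The negative eigenspaces therefore give a bundle only over a hypersurface of unknown topology, and Milnor's theorem is false for general hypersurfaces. We show that the linearity of the Lagrangian in the multiplier allows the relevant characteristic class to be transferred to a sphere.

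Section 2 fixes the notation and states the topological tools. Section 3 proves the index theorem for affine families of quadratic forms. Section 4 derives multiplier rules for weak and strict local Pareto minima, with twice differentiable data or with Lipschitz data whose Páles–Zeidan derivatives have quadratic majorants. Section 5 is concerned with sharpness.

## 2. Preliminaries

Let $X$ be a real Banach space and let $f:X\to\mathbb R$ be Lipschitz near $\overline x$. The Clarke derivative and the Páles–Zeidan second-order upper directional derivative [19] are
$$f^0(\overline x;v):=\limsup_{x\to\overline x,\ \tau\downarrow0}\frac{f(x+\tau v)-f(x)}{\tau},$$
$$f^{00}_+(\overline x;u):=\limsup_{\tau\downarrow0}\frac{f(\overline x+\tau u)-f(\overline x)-\tau f^0(\overline x;u)}{\tau^2/2}.$$
The function $f^0(\overline x;\cdot)$ is sublinear. If $f$ is twice Fréchet differentiable at $\overline x$, the two derivatives equal $f'(\overline x)v$ and $f''(\overline x)(u,u)$.

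For $f_1,\dots,f_m,g_1,\dots,g_p:X\to\mathbb R$ we consider the problem
$$(MP)\qquad \min\{(f_1(x),\dots,f_m(x)):x\in M\},\qquad M:=\{x\in X:g_i(x)\le0,\ i=1,\dots,p\}.$$
A point $\overline x\in M$ is a *weak local Pareto minimum* if
$$\max_{l}\big(f_l(x)-f_l(\overline x)\big)\ge\alpha\|x-\overline x\|^2\quad\text{for all }x\in M\text{ near }\overline x\tag{2.1}$$
holds with $\alpha=0$. It is a *strict local Pareto minimum of order two* if (2.1) holds with some $\alpha>0$. This is equivalent to the definition in [12, 16].

The *Morse index* $\operatorname{ind}Q$ of a quadratic form $Q$ on a real vector space $V$ is the supremum of the dimensions of subspaces on which $Q$ is negative definite. When finite, it is also the least codimension of a subspace on which $Q\ge0$. Indeed, $Q\ge0$ on the $Q$-orthogonal complement of a maximal negative definite subspace.

All cohomology below is Čech cohomology with coefficients in $\mathbb F_2$. We use the Mayer–Vietoris sequence for closed covers of compact spaces and the Leray spectral sequence. We also use the Vietoris–Begle theorem: a continuous surjection of compact metric spaces with contractible fibers induces an isomorphism in cohomology. For these facts see [9].

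For a real vector bundle $N$, we write $w(N)=1+w_1+w_2+\cdots$ for its total Stiefel–Whitney class, and $\overline w(N)=1+\overline w_1+\cdots$ for the inverse of this class.

**Proposition 2.1.** [10] *Let $N$ be a real vector bundle of rank $k\ge1$ over a compact manifold $\Sigma$. Let $\mathbb P(N)$ be its projectivization, and let $t$ be the first Stiefel–Whitney class of the tautological line bundle. Then $H^*(\mathbb P(N))$ is a free $H^*(\Sigma)$-module with basis $1,t,\dots,t^{k-1}$, and*
$$t^k+w_1t^{k-1}+\dots+w_k=0.\tag{2.2}$$

By (2.2) and induction, the coefficient of $t^{k-1}$ in the expansion of $t^{k-1+j}$ is $\overline w_j$. The other coefficients have degree greater than $j$. Hence, if $\dim\Sigma=k$,
$$a\,t^{2k-1-i}=a\,\overline w_{k-i}\,t^{k-1}\qquad(a\in H^i(\Sigma),\ 0\le i\le k).\tag{2.3}$$

**Proposition 2.2.** [13] *Let a contractible compact metric space be the union of closed sets $D_1,D_2$ with nonempty intersection $\Sigma$. Then every real vector bundle over $\Sigma$ is stably equivalent to $N_1|_\Sigma\oplus N_2|_\Sigma$ for some real vector bundles $N_i$ over $D_i$.*

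This is the exactness of the Mayer–Vietoris sequence in reduced real K-theory.

**Proposition 2.3.** [17, Theorem 1] *If $k\ge1$ and some real vector bundle over the sphere $S^k$ has $w_k\ne0$, then $k\in\{1,2,4,8\}$.*

## 3. Index bounds for affine families of quadratic forms

The following theorem is the core of the paper.

**Theorem 3.1.** *Let $d\ge1$, and let $\Lambda$ be a nonempty compact convex set of dimension at most $d$. Let $\lambda\mapsto Q_\lambda$ be an affine family of quadratic forms on a real vector space $V$ such that*
$$\max_{\lambda\in\Lambda}Q_\lambda(u)\ge0\qquad(\forall u\in V).\tag{3.1}$$
*Then $\min_{\lambda\in\Lambda}\operatorname{ind}Q_\lambda\le d-1$. If equality holds, then $d\in\mathcal E$ and $\dim V\ge2(d-1)$.*

**Remark 3.1.** The incidence space and the spectral sequence in Lemmas 3.2 and 3.3 are variants of those of Agrachev [1]. See also [3], where Stiefel–Whitney classes, families of constant index and the Hopf maps appear. The new step is Lemma 3.4. Proposition 2.3 alone does not suffice for it. For example, the torus $(S^1)^k$ embeds in $\mathbb R^{k+1}$, and the sum of its $k$ Möbius bundles has $w_k\neq0$ for every $k$.

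In the next three lemmas, $D\subset\mathbb R^d$ is a compact convex polytope with nonempty interior, $k\ge\max\{1,d-1\}$ is an integer, and $y\mapsto A_y$ is an affine family of quadratic forms on $\mathbb R^n$ such that
$$\operatorname{ind}A_y\ge k\quad(\forall y\in D),\qquad\max_{y\in D}A_y(x)>0\quad(\forall x\ne0).\tag{3.2}$$
We set
$$P:=\{(y,[x])\in D\times\mathbb{RP}^{n-1}:A_y(x)\le0\}.$$
Let $\pi:P\to D$ be the projection, and put $P_\partial:=\pi^{-1}(\partial D)$. Let $t\in H^1(P)$ be the pullback of the first Stiefel–Whitney class of the tautological line bundle over $\mathbb{RP}^{n-1}$. Pullbacks by $\pi$ are omitted from the notation.

Let $N_y$ be the sum of the eigenspaces of $A_y$ with nonpositive eigenvalues. Shrinking the component of $x$ orthogonal to $N_y$ is a deformation retraction of the fiber $\pi^{-1}(y)$ onto $\mathbb P(N_y)$. Thus the cohomology of this fiber has the basis $t^j$, $0\le j<\dim N_y$. The sets
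$$Z_j:=\{y\in D:\dim N_y>j\}$$
are closed, and $Z_j=D$ for $j<k$.

**Lemma 3.2.** $H^*(P,P_\partial)=0$.

*Proof.* Fix $x\ne0$ and put $D_x:=\{y\in D:A_y(x)\le0\}$. By (3.2), there is $y_0\in\operatorname{int}D$ with $A_{y_0}(x)>0$. The affine function $y\mapsto A_y(x)$ decreases along every ray from $y_0$ that meets $D_x$. Hence radial projection from $y_0$ retracts the convex set $D_x$ onto $D_x\cap\partial D$. These two sets are therefore both empty or both contractible.

It follows that $P$ and $P_\partial$ have the same image in $\mathbb{RP}^{n-1}$, and both map onto it with contractible fibers. By the Vietoris–Begle theorem, the restriction $H^*(P)\to H^*(P_\partial)$ is an isomorphism. ■

**Lemma 3.3.** *We have $k=d-1$. Moreover, there is a closed connected smooth hypersurface $\Sigma\subset\operatorname{int}D\setminus Z_k$ such that the bounded component of $\mathbb R^d\setminus\Sigma$ contains a point of $Z_k$.*

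*Proof.* Since $\pi$ is proper, the stalks of $R^j\pi_*\mathbb F_2$ are the cohomology groups of the fibers. The class $t^j$ therefore identifies this sheaf with the constant sheaf on $Z_j$, extended by zero. The Leray spectral sequence with compact supports over $\operatorname{int}D$ reads
$$E_2^{i,j}=H^i(Z_j,Z_j\cap\partial D)\ \Longrightarrow\ H^{i+j}(P,P_\partial)=0.$$
The group $E_2^{d,0}=H^d(D,\partial D)=\mathbb F_2$ supports no nonzero differential. It must therefore be hit from $E_r^{d-r,r-1}$ for some $2\le r\le d$. If $r-1<k$, then
$$E_2^{d-r,r-1}=H^{d-r}(D,\partial D)=0.$$
Consequently $k=d-1$, $r=d$, and $H^0(Z_k,Z_k\cap\partial D)\ne0$. Thus $Z_k$ has a nonempty open and closed subset $K$ that misses $\partial D$.

Choose a smooth function $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $K$ and has compact support in $\operatorname{int}D\setminus(Z_k\setminus K)$. Let $c\in(0,1)$ be a regular value. Then $\varphi^{-1}(c)$ is a finite union of closed connected hypersurfaces in $\operatorname{int}D\setminus Z_k$. A generic ray from a point $z\in K$ meets this union transversally an odd number of times. It therefore meets one component $\Sigma$ an odd number of times, and $z$ lies inside that component. ■

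**Lemma 3.4.** *We have $k\in\{1,2,4,8\}$ and $n\ge2k$.*

*Proof.* Take $\Sigma$ from Lemma 3.3. It has dimension $k$. By the Jordan–Brouwer theorem, $D=D_1\cup D_2$ with $D_1\cap D_2=\Sigma$, where $D_1$ is a compact manifold with boundary $\Sigma$ and $D_2$ is a compact manifold with boundary $\Sigma\sqcup\partial D$. Moreover, $D_1$ contains a point $z\in Z_k$.

Along $\Sigma$, exactly $k$ eigenvalues of $A_y$ are nonpositive. The spaces $N_y$ therefore form a vector bundle $N$ of rank $k$ over $\Sigma$. Write $w=w(N)$ and $\overline w=\overline w(N)$. We proceed in five steps.

(a) *The cohomology of $\Sigma$.* Put $R:=H^*(\Sigma)$. Let $s$ be the generator of $H^k(\Sigma)$, and let $\int:R\to\mathbb F_2$ be evaluation on $[\Sigma]$. Define
$$R_1:=\operatorname{im}\big(H^*(D_1)\to R\big),\qquad R_2:=\operatorname{im}\big(H^*(D_2,\partial D)\to R\big).$$
Both subspaces are graded and closed under products, and $1\in R_1$.

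Since $H^j(D,\partial D)=0$ for $j\le k$, the Mayer–Vietoris map
$$H^j(D_1)\oplus H^j(D_2,\partial D)\longrightarrow H^j(\Sigma)\tag{3.3}$$
is bijective for $j<k$. The cycle $\Sigma$ bounds in $D_1$ and is homologous to $\partial D$ in $D_2$. Hence $\int$ vanishes on $R_1$ and on $R_2$, and
$$R=R_1\oplus R_2\oplus\mathbb F_2s.\tag{3.4}$$
The elements of $R_2$ have no component of degree zero. So $R_2^+:=\mathbb F_21\oplus R_2\oplus\mathbb F_2s$ is a subalgebra, and $R_1\cap R_2^+=\mathbb F_21$.

The pairing $(a,b)\mapsto\int ab$ is nondegenerate by Poincaré duality. The subspaces $R_1$ and $\mathbb F_21\oplus R_2$ are isotropic, and their dimensions add up to $\dim R$ by (3.4). Each therefore has dimension $\frac12\dim R$. Clearly $R_2^+\subset R_2^\perp$. Counting dimensions, we obtain
$$R_1^\perp=R_1,\qquad R_2^\perp=R_2^+.\tag{3.5}$$

(b) *The cohomology over $\Sigma$.* Put $P_i:=\pi^{-1}(D_i)$ and $P_\Sigma:=\pi^{-1}(\Sigma)$. The space $P_\Sigma$ deformation retracts onto $\mathbb P(N)$, so Proposition 2.1 describes its cohomology. By Lemma 3.2, the Mayer–Vietoris map
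$$H^*(P_1)\oplus H^*(P_2,P_\partial)\longrightarrow H^*(P_\Sigma)\tag{3.6}$$
is an isomorphism. In particular, the images of the two summands meet only in zero.

(c) *We have $w_k=s$.* Suppose that $w_k=0$. By (3.3), for $1\le j<k$ we can write $w_j=a_j|_\Sigma+b_j|_\Sigma$ with $a_j\in H^j(D_1)$ and $b_j\in H^j(D_2,\partial D)$. Consider the classes
$$\xi:=t^k+\sum_{j=1}^{k-1}a_jt^{k-j}\in H^k(P_1),\qquad\zeta:=\sum_{j=1}^{k-1}b_jt^{k-j}\in H^k(P_2,P_\partial).$$
By (2.2), the pair $(\xi,\zeta)$ lies in the kernel of (3.6). Hence $\xi=0$. But the restriction of $\xi$ to $\pi^{-1}(z)$ is $t^k$, which is nonzero because $\dim N_z>k$. This is a contradiction.

(d) *We have $w\in R_2^+$.* Since $w-1$ is nilpotent, each of $w,\overline w$ is a polynomial in the other. By (c), $w\notin R_1$, and so $\overline w\notin R_1=R_1^\perp$. Thus there is a homogeneous $a\in R_1$, of degree $i$ say, with $a\,\overline w_{k-i}=s$. By (2.3),
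$$a\,t^{2k-1-i}=s\,t^{k-1}.$$
The nonzero class $s\,t^{k-1}$ therefore belongs to the image of $H^*(P_1)$.

If $\overline w\notin R_2^+=R_2^\perp$, the same computation with an element of $R_2$ puts $s\,t^{k-1}$ in the image of $H^*(P_2,P_\partial)$ as well. This is impossible by (b). Hence $\overline w$ and $w$ belong to $R_2^+$.

(e) *Transfer to the sphere $\partial D$.* By Proposition 2.2, there are bundles $N_i$ over $D_i$ such that $w=w'w''$, where $w':=w(N_1)|_\Sigma$ and $w'':=w(N_2)|_\Sigma$. Clearly $w'\in R_1$.

For $0<j<k$ we have $H^j(\partial D)=0$, so the map $H^j(D_2,\partial D)\to H^j(D_2)$ is onto. Hence $w''\in R_2^+$. By (d),
$$w'=w\,(w'')^{-1}\in R_1\cap R_2^+=\mathbb F_21.$$
Thus $w''=w$. Since $\Sigma$ and $\partial D$ are homologous in $D_2$, we get
$$\langle w_k(N_2),[\partial D]\rangle=\langle w_k(N_2),[\Sigma]\rangle=\int w_k=1.$$
As $\partial D$ is homeomorphic to $S^k$, Proposition 2.3 yields $k\in\{1,2,4,8\}$.

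Finally, write $w=1+b+s$ with $b\in R_2$. Then $\overline w=1+s+\sum_{j\ge1}b^j$, and so $\overline w_k=s$. By (2.3), $t^{2k-1}=s\,t^{k-1}\ne0$. The class $t$ comes from $\mathbb{RP}^{n-1}$, and therefore $n\ge2k$. ■

*Proof of Theorem 3.1.* Take the product of $\Lambda$ with a cube, letting the forms be independent of the new variables. We may thus assume that $\Lambda\subset\mathbb R^d$ has nonempty interior. Extend the family affinely to $\mathbb R^d$.

Suppose that $\operatorname{ind}Q_\lambda\ge k$ for all $\lambda\in\Lambda$, where $k\ge\max\{1,d-1\}$. Each $Q_\lambda$ is negative definite on some $k$-dimensional subspace, and so are the forms with nearby parameters. By compactness, finitely many such subspaces serve all parameters in a neighborhood $U$ of $\Lambda$. Identify their span with $\mathbb R^n$, and choose a convex polytope $D$ with $\Lambda\subset D\subset U$.

The $k$-th smallest eigenvalue of $Q_y|_{\mathbb R^n}$ is continuous and negative on $D$. Hence, for small $\varepsilon>0$, the forms
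$$A_y(x):=Q_y(x)+\varepsilon|x|^2$$
have index at least $k$ on $D$. By (3.1), they satisfy (3.2). Lemmas 3.3 and 3.4 now give $k=d-1\in\{1,2,4,8\}$ and $\dim V\ge2k$.

The choice $k=d$ is thus impossible, which proves the first assertion. The choice $k=d-1$ proves the second assertion for $d\ge2$. For $d=1$ the second assertion is trivial. ■

**Definition 3.1.** For $d\ge0$, let $\kappa(d)$ be the least integer such that $\min_\Lambda\operatorname{ind}Q_\lambda\le\kappa(d)$ for every affine family that satisfies (3.1) on a nonempty compact convex set $\Lambda$ of dimension at most $d$.

Evidently $\kappa(0)=0$ and $\kappa$ is nondecreasing. Theorem 3.1 gives
$$\kappa(d)\le d-1\quad(d\in\mathcal E),\qquad\kappa(d)\le d-2\quad(d\ge1,\ d\notin\mathcal E).\tag{3.7}$$

For systems of quadratic equations we obtain the following consequence.

**Corollary 3.5.** *Let $q_1,\dots,q_d$, $d\ge1$, be quadratic forms on $\mathbb R^n$ with no common nontrivial zero. Then some linear combination of them is positive definite on a subspace of codimension at most $\kappa(d)$. For $d\notin\mathcal E$, this codimension is at most $d-2$.*

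*Proof.* The map $\eta=(q_1,\dots,q_d)$ satisfies $|\eta(x)|\ge c|x|^2$ for some $c>0$. Hence the forms $\langle y,\eta(x)\rangle-|x|^2$, $|y|\le1/c$, satisfy (3.1). One of them is nonnegative on a subspace of codimension at most $\kappa(d)$. ■

**Remark 3.2.** Let $(u,v)\mapsto uv$ be a bilinear product on $\mathbb R^k$, $k\ge1$, without zero divisors. The $k+1$ components of the Hopf map
$$\eta(u,v):=(2uv,\ |u|^2-|v|^2)\tag{3.8}$$
have no common nontrivial zero. Every linear combination of them is nonpositive on one of the $k$-dimensional subspaces $\{u=0\}$ and $\{v=0\}$. Corollary 3.5 gives $\kappa(k+1)\ge k$, and so $k\in\{1,2,4,8\}$. Thus Theorem 3.1 contains the theorem on real division algebras of [8, 14].

## 4. Dual second-order necessary conditions with one multiplier

Let $\overline x\in M$ and $I(\overline x):=\{i:g_i(\overline x)=0\}$. We list the functions $f_l-f_l(\overline x)$ $(l=1,\dots,m)$ and $g_i$ $(i\in I(\overline x))$ as $F_1,\dots,F_q$, with the objectives first. When these functions are Lipschitz near $\overline x$, we set
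$$\Lambda(\overline x):=\Big\{\lambda\in\mathbb R^q_+:\ \sum_j\lambda_j=1,\quad\sum_j\lambda_jF_j^0(\overline x;v)\ge0\ \ (\forall v\in X)\Big\},$$
$$V(\overline x):=\{u\in X:F_j^0(\overline x;u)=F_j^0(\overline x;-u)=0,\ j=1,\dots,q\}.$$
The set $\Lambda(\overline x)$ of normalized Fritz John multipliers is compact and convex. By sublinearity, $V(\overline x)$ is a subspace, and it is the largest subspace consisting of critical directions.

**Theorem 4.1.** *Let $\overline x$ be a weak local Pareto minimum of (MP). Assume that $F_1,\dots,F_q$ are Lipschitz near $\overline x$ and that the inactive constraints are continuous at $\overline x$. Let $Q_1,\dots,Q_q$ be quadratic forms on $V(\overline x)$ such that*
$$F^{00}_{j,+}(\overline x;u)\le Q_j(u)\qquad(\forall u\in V(\overline x),\ j=1,\dots,q).\tag{4.1}$$
*Then $\Lambda(\overline x)\ne\emptyset$. With $d:=\dim\Lambda(\overline x)$, there exist $\lambda\in\Lambda(\overline x)$ and a subspace $W$ of codimension at most $\kappa(d)$ in $V(\overline x)$ such that*
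$$\sum_{j=1}^q\lambda_jQ_j(u)\ge0\qquad(\forall u\in W).\tag{4.2}$$
*In particular, the codimension is at most $d-2$ if $d\ge1$ and $d\notin\mathcal E$.*

**Remark 4.1.** In the dual condition of [16, Theorem 4.1], the space is finite-dimensional and the multiplier depends on the critical direction. In (4.2), the space is any Banach space and one multiplier serves all of $W$.

*Proof.* We first derive the usual direction-dependent condition by the standard argument along parabolas (cf. [16, 19]). Fix $u\in V(\overline x)$ and $v\in X$, and put $x_\tau:=\overline x+\tau u+\frac{\tau^2}2v$. Write
$$F_j(x_\tau)=\big(F_j(x_\tau)-F_j(\overline x+\tau u)\big)+F_j(\overline x+\tau u).$$
Since $F_j(\overline x)=0$ and $F_j^0(\overline x;u)=0$, inequality (4.1) gives
$$\limsup_{\tau\downarrow0}\frac{F_j(x_\tau)}{\tau^2/2}\le F_j^0(\overline x;v)+Q_j(u).$$
If the right-hand side were negative for every $j$, then for small $\tau$ the point $x_\tau$ would be feasible and would strictly improve every objective. Hence the convex system
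$$F_j^0(\overline x;v)+Q_j(u)<0\qquad(j=1,\dots,q)$$
has no solution $v\in X$.

By the theorem of the alternative for convex inequalities, there is $\lambda\in\mathbb R^q_+$ with $\sum_j\lambda_j=1$ such that
$$\sum_j\lambda_j\big(F_j^0(\overline x;v)+Q_j(u)\big)\ge0\qquad(\forall v\in X).$$
Replacing $v$ by its large positive multiples shows that $\lambda\in\Lambda(\overline x)$. Taking $v=0$ gives $\sum_j\lambda_jQ_j(u)\ge0$.

Thus $\Lambda(\overline x)\ne\emptyset$, and the family $Q_\lambda:=\sum_j\lambda_jQ_j$ satisfies (3.1) on $V(\overline x)$. The conclusion follows from Definition 3.1 and (3.7). ■

**Corollary 4.2.** *Let $\overline x$ be a weak local Pareto minimum of (MP). Assume that $F_1,\dots,F_q$ are twice Fréchet differentiable at $\overline x$ and that the inactive constraints are continuous at $\overline x$. Let $r$ be the rank of $F_1'(\overline x),\dots,F_q'(\overline x)$, and let $d:=\dim\Lambda(\overline x)$. Then $d\le q-r-1$, and for some $\lambda\in\Lambda(\overline x)$ the Hessian $\sum_j\lambda_jF_j''(\overline x)$ has index at most $\kappa(d)$ on $\bigcap_j\ker F_j'(\overline x)$. Its index on $X$ is at most $r+\kappa(d)$.*

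*Proof.* Here $V(\overline x)=\bigcap_j\ker F_j'(\overline x)$ has codimension $r$ in $X$. The set $\Lambda(\overline x)$ lies in an affine hyperplane of the $(q-r)$-dimensional space $\{\lambda:\sum_j\lambda_jF_j'(\overline x)=0\}$. Apply Theorem 4.1 with $Q_j(u)=F_j''(\overline x)(u,u)$. ■

For example, at a weak local Pareto minimum of five twice differentiable objectives without constraints, some multiplier has index at most two on the common kernel of the gradients. When all gradients vanish, the corank bound is four.

For strict minima in Hilbert spaces the inequality becomes uniform.

**Corollary 4.3.** *In addition to the hypotheses of Theorem 4.1, let $X$ be a Hilbert space and let (2.1) hold with $\alpha>0$. Then there exist $\lambda\in\Lambda(\overline x)$ and a subspace $W$ of codimension at most $\kappa(d)$ in $V(\overline x)$ such that*
$$\sum_{j=1}^q\lambda_jQ_j(u)\ge2\alpha\Big(\sum_{j=1}^m\lambda_j\Big)\|u\|^2\qquad(\forall u\in W).$$

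*Proof.* The point $\overline x$ is a weak local Pareto minimum for the objectives $f_l-\alpha\|\cdot-\overline x\|^2$. This change leaves $\Lambda(\overline x)$ and $V(\overline x)$ unchanged. Apply Theorem 4.1 with $Q_j-2\alpha\|\cdot\|^2$ in place of $Q_j$ for $j\le m$. ■

## 5. Sharpness of the conditions

For $d\ge1$, let $\rho(d)$ be the least number of terms needed to write $d$ as a sum of elements of $\mathcal E$, repetitions being allowed.

**Theorem 5.1.** *For every $d\ge1$ there is an unconstrained problem on a Euclidean space $X$, with $d+1$ quadratic forms as objectives, that has the following properties.*

(i) *The origin is a strict local Pareto minimum of order two.*

(ii) *We have $\dim\Lambda(0)=d$ and $V(0)=X$.*

(iii) *For every $\lambda\in\Lambda(0)$, the Lagrangian Hessian has index at least $d-\rho(d)$.*

*Consequently, $\kappa(d)\ge d-\rho(d)\ge8d/9-2$.*

*Proof.* Write $d=d_1+\dots+d_\rho$ with $d_j\in\mathcal E$ and $\rho=\rho(d)$. If $d_j=1$, let $\eta_j(u):=u^2$ on $\mathbb R$. Otherwise, let $\eta_j:\mathbb R^{2(d_j-1)}\to\mathbb R^{d_j}$ be the map (3.8) for the real numbers, the complex numbers, the quaternions or the octonions. In each case $|\eta_j(x_j)|=|x_j|^2$. As in Remark 3.2, every linear combination of the components of $\eta_j$ is nonpositive on a subspace of dimension $d_j-1$.

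Let $X$ be the product of the domains, and define $\eta:X\to\mathbb R^d$ by
$$\eta(x):=(\eta_1(x_1),\dots,\eta_\rho(x_\rho)).$$
Then $|\eta(x)|\ge|x|^2/\sqrt\rho$. Choose a simplex in $\mathbb R^d$, with vertices $y_1,\dots,y_{d+1}$, that contains the ball of radius $2\sqrt\rho$ about the origin. Put
$$f_l(x):=\langle y_l,\eta(x)\rangle-|x|^2\qquad(l=1,\dots,d+1).$$
Then
$$\max_lf_l(x)\ge2\sqrt\rho\,|\eta(x)|-|x|^2\ge|x|^2,$$
which proves (i). All gradients vanish at the origin, which proves (ii).

Every Lagrangian has the form $\langle y,\eta(x)\rangle-|x|^2$. It is negative definite on a subspace of dimension $\sum_j(d_j-1)=d-\rho$, and (iii) follows.

Each integer from $1$ to $8$ is a sum of at most two elements of $\mathcal E$. Hence $\rho(d)\le d/9+2$. ■

Combining Theorem 5.1 with (3.7), we obtain the values announced in the introduction.

**Corollary 5.2.** *Let $d\ge1$. Then $\kappa(d)=d-1$ if and only if $d\in\{1,2,3,5,9\}$. Moreover, $\kappa(d)=d-2$ for $d\in\{4,6,7,8,10,11,12,14,18\}$. For all these $d$, the bound of Corollary 4.2 is attained at a strict local Pareto minimum of order two.*

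The next example shows that Corollary 4.2 does not extend to $C^{1,1}$ data if the Hessian at $\overline x$ is replaced by a limit of Hessians at nearby points.

**Example 5.3.** Let $d\ge2$. Let $\Delta\subset\mathbb R^d$ be a simplex with vertices $y_1,\dots,y_{d+1}$ that has the origin in its interior, and put $h(x):=\max_l\langle y_l,x\rangle$. Approximate $\frac34\Delta$ by a smooth convex body of positive curvature whose support function $\sigma$ satisfies
$$\tfrac12h(x)<\sigma(x)<h(x)\qquad(x\ne0).$$
For $x\ne0$, the form $\sigma''(x)$ is positive semidefinite with kernel $\mathbb Rx$. Since $\sigma'(x)x=\sigma(x)>0$, it is positive definite on the hyperplane $\ker\sigma'(x)$.

Consider the objectives
$$f_l(x):=\sigma(x)\big(\langle y_l,x\rangle-\sigma(x)\big)\qquad(l=1,\dots,d+1).$$
They are positively homogeneous of degree two and smooth away from the origin, so they are of class $C^{1,1}$. Since $\max_lf_l=\sigma(h-\sigma)$, the origin is a strict local Pareto minimum of order two. Also $\dim\Lambda(0)=d$ and $V(0)=\mathbb R^d$.

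Each Lagrangian is $L(x)=\sigma(x)(\langle y,x\rangle-\sigma(x))$ for some $y\in\Delta$. For $x\ne0$ and $v\in\ker\sigma'(x)$,
$$L''(x)(v,v)=\big(\langle y,x\rangle-2\sigma(x)\big)\,\sigma''(x)(v,v)\le-c|v|^2,$$
where $c>0$ is independent of $x$ and $y$, by homogeneity and compactness. Thus, for every $d\ge2$ and every multiplier, all limits of Hessians of the Lagrangian at nonzero points have index at least $d-1$.

## 6. Conclusions

For twice differentiable multiobjective problems with inequality constraints and a normalized multiplier set of dimension $d\ge1$, the index $d-1$ can be unavoidable exactly when $d-1\in\{0,1,2,4,8\}$. In all other dimensions, some Fritz John multiplier has index at most $d-2$ on the common kernel of the active gradients. No constraint qualification is needed, and the same bounds hold for quadratic majorants of Páles–Zeidan derivatives.

We have not determined $\kappa(d)$ for all $d$. The first undecided case is $\kappa(13)\in\{10,11\}$, and we do not know whether $\kappa(d)=d-\rho(d)$ always holds. We also leave open whether the improved bound holds for problems with degenerate equality constraints, as in [5].
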